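# Faithfulness of Recentered Instruments with Unobserved Exposure to Cost Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recentered instruments identify price counterfactuals in nonparametric demand models under a condition that Borusyak, Chen, Hull, and Lei call faithfulness. I ask how much markets may differ in their unobserved exposure to cost shocks before faithfulness stops following from completeness. Costs are affine in $J$ exogenous shocks with full support, for which the instruments are complete. The exposure matrix lies in a given set of invertible matrices and may depend arbitrarily on characteristics and demand shocks. For any set containing two distinct positive multiples of one matrix, the answer is exact: completeness implies faithfulness for bounded functions in all such models if and only if the closed group generated by ratios of exposure matrices is amenable. Completeness therefore identifies price counterfactuals when exposure is triangular, or known up to product-specific scales. Every nontriangular pattern admits a counterexample with a Gaussian proxy, exposures arbitrarily close to a known matrix, and exogenous prices in all but an arbitrarily small share of markets. With bounded shocks and $J\ge2$, an unknown scale of exposure is enough for a counterexample. The counterexamples concern the first-moment restrictions that recentered instruments use.

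## 1. Introduction

Cost shocks rarely hit all markets equally. An exchange rate movement raises the cost of a car in proportion to its imported content. Researchers seldom observe that content, and firms choose it together with the car's other attributes. For local average effects, such first-stage heterogeneity is tolerable as long as it is monotone (Imbens and Angrist, 1994). This paper studies its consequences for market-specific counterfactuals.

The setting is that of Borusyak, Chen, Hull, and Lei (2026), henceforth BCHL. Quantities of $J$ goods satisfy $S=\sigma(\delta,P)$, where $P$ is the price vector and $\delta$ is an unobserved index. Characteristics $X$ may be endogenous, while instruments $Z$ are independent of $\delta$ given $X$. BCHL identify price counterfactuals from recentered instruments (Borusyak and Hull, 2023) under *faithfulness*: a function $H(\delta,P)$ whose mean given $(X,Z)$ does not vary with $Z$ cannot depend on $P$. They derive faithfulness from completeness under either of two restrictions on pricing. One excludes $X$ from the law of prices given $\delta$ and an index of $(X,Z)$. The other makes pass-through a separable function of $(P,\delta)$ and $(X,Z)$. Neither covers, in general, unobserved exposure that is correlated with characteristics.

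Which kinds of unobserved exposure can faithfulness survive? Write marginal costs, or their logarithms, as
$$C=\omega+\Gamma W, \tag{1}$$
where $W$ is a vector of $J$ shocks with full support. The intercept $\omega$ and the exposure matrix $\Gamma$ are unobserved and may depend on $(X,\delta)$ in any way. The researcher knows only that $\Gamma$ belongs to a set $\mathcal G$ of invertible matrices.

The answer depends on the closed group generated by the ratios $\Gamma_1\Gamma_2^{-1}$ of matrices in $\mathcal G$. If this group is *amenable*, completeness implies faithfulness for bounded functions, which suffices for identification. If it is not, and $\mathcal G$ leaves the scale of exposure uncertain, the implication fails. The boundary is thus the one that separates groups with invariant averages from groups with paradoxical decompositions (von Neumann, 1929).

The criterion is easy to apply. A triangular exposure pattern is amenable. So is a known exposure matrix with an unknown scale for each product, or with an unknown scale for each shock. If the pattern is not triangular and both scales are unknown, however slightly, amenability fails.

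The counterexamples have the features usually thought to make identification safe. The proxy is Gaussian and arbitrarily precise. Prices are exogenous in almost all markets, and can be monotone in the instruments in every market. Completeness holds. Yet a candidate that is wrong in almost all markets passes every recentered moment condition. The construction also shows that BCHL's result for location-scale proxies, which leaves pricing unrestricted, cannot be extended to Gaussian errors.

The results relate to two literatures. The first concerns nonparametric demand identification (Berry and Haile, 2014, 2024; Borusyak, Caceres Bravo, and Hull, 2025). The closest work is BCHL, who give sufficient conditions for faithfulness and one counterexample. That example has a single good, a positive instrument, exposure of either sign, and the discontinuous function $H=\mathbf 1\{P>0\}$. To my knowledge, no necessary and sufficient condition on exposure was previously available. Fuertes-Pina (2026) identifies conditional average elasticities without an index restriction, using a control function for prices.

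The second literature concerns heterogeneous first stages. Control functions generally fail with random first-stage coefficients (Kasy, 2011). For discrete treatments, Heckman and Pinto (2018) and Goff (2024) characterize what a given set of response types identifies. I ask an analogous question about faithfulness. The tools come from elsewhere. The positive result uses the averaging behind the Hunt–Stein theorem (see Bondar and Milnes, 1981). The negative result adapts the fact that bounded functions on a non-amenable group are finite sums of differences of translates (Willis, 1988; Block and Weinberger, 1992).

Section 2 gives the identification results. Section 3 gives the converse and the criterion for exposure patterns. Section 4 discusses implications for applied work, and Section 5 concludes. Appendix A contains the proofs.

## 2. Theory

### 2.1. Setup

The researcher observes $(S,P,X,Z)$, with $S,P,X\in\mathbb R^J$. Demand is $S=\sigma(\delta,P)$, where $\delta\in\mathbb R^J$ and $\sigma$ has a measurable inverse $\sigma^{-1}(s,p)$ in its first argument. Other characteristics are conditioned on throughout. Costs follow (1), and
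$$P=g(C,\delta,\tilde\omega)$$
for an unknown measurable $g$ and noise $\tilde\omega$ independent of $(X,Z,W,\delta,\omega,\Gamma)$. This includes Bertrand–Nash pricing with constant marginal costs and a unique equilibrium (BCHL, Appendix B.5).

**Assumption 1.** $(Z,W)$ is independent of $(\delta,\omega,\Gamma)$ given $X$.

**Assumption 2.** (i) Given $X$, $W$ has a positive density on $\mathbb R^J$. (ii) For bounded $\phi$, $E[\phi(X,W)\mid X,Z]=0$ implies $\phi(X,W)=0$ almost surely.

Part (ii) holds when $W$ is a possibly unknown function of $(X,Z)$. Both parts hold when $Z\mid X$ has a density and $W$ is $Z$ plus an independent nondegenerate normal error. In that case the observed instrument may have arbitrarily small support.

The model is *complete* if, for integrable $K$, $E[K(\delta,P)\mid X,Z]=0$ implies $K(\delta,P)=0$ almost surely (Newey and Powell, 2003). It is *faithful* if, for integrable $H$,
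$$E[H(\delta,P)\mid X,Z]=k(X)\text{ for some }k\quad\Longrightarrow\quad H(\delta,P)=H_0(\delta)\text{ a.s. for some }H_0 .$$
*Bounded completeness* and *bounded faithfulness* impose these implications only on bounded functions. It is enough to consider scalar functions.

Bounded faithfulness identifies price counterfactuals. Take as candidates the bounded $\mathbb R^J$-valued functions $h(s,p)$ that are invertible in $s$ and satisfy
$$E[h(S,P)\mid X,Z]=E[h(S,P)\mid X]. \tag{2}$$
Condition (2) says that $h$ is orthogonal to all recentered instruments. One candidate is $\tanh\sigma^{-1}$, applied coordinatewise. Under bounded faithfulness, every candidate is almost surely a function of $\delta$. Lemma 2 of BCHL states that whenever the candidate set is nonempty and has this property, $h^{-1}(h(S,P),p')$ recovers $\sigma(\delta,p')$, in the almost-sure sense of their Appendix A.

### 2.2. Identification with amenable exposure

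For a nonempty set $\mathcal G$ of invertible $J\times J$ matrices, let $L(\mathcal G)$ be the smallest closed subgroup of $GL_J(\mathbb R)$ containing $\Gamma_1\Gamma_2^{-1}$ for all $\Gamma_1,\Gamma_2\in\mathcal G$. Such a ratio converts the cost response of one market into that of another.

A closed matrix group is *amenable* if each of its continuous actions on a nonempty compact Hausdorff space preserves a probability measure. Groups of diagonal, triangular, or orthogonal matrices are amenable. The full group $GL_J(\mathbb R)$ is not when $J\ge2$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, $\Gamma\in\mathcal G$ almost surely, and $L(\mathcal G)$ is amenable. If the model is boundedly complete, then it is boundedly faithful and price counterfactuals are identified.*

The proof reweights the shocks. If the mean of $H$ given $(X,Z)$ is $k(X)$, then its mean given $X$ remains $k(X)$ under any density for $W$. Amenability supplies densities so diffuse that the resulting law of $C$ is nearly the same for every $(\omega,\Gamma)$. Under these densities, $X$ affects the mean of $H$ almost only through $\delta$. In the limit, $k(X)=E[H_0(\delta)\mid X]$ for some $H_0$. Completeness then forces $H=H_0$; this last step is BCHL's.

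The hypotheses leave room for extensive heterogeneity. For example, let $\delta\mid X\sim N(X,I)$, $W=Z$, and $P=C$. Suppose that on some open set where $X$ has positive density, $\Gamma$ is a fixed matrix and $\omega$ is standard normal given $(\delta,X)$. Completeness of the normal location family gives bounded completeness, whatever the law of $(\omega,\Gamma)$ for other values of $X$.

The same argument handles nonlinear costs when each product has its own shock.

**Proposition 2.** *Replace (1) by $C_j=c_j(W_j,U)$, and replace $(\omega,\Gamma)$ in the setup by an arbitrary unobserved type $U$. Suppose that, almost surely, each $c_j(\cdot,U)$ is continuously differentiable and its derivative has a limit in $(0,\infty)$ at $+\infty$. Under Assumptions 1 and 2, bounded completeness implies bounded faithfulness.*

This covers the exchange rate example. If $W_j$ is a log exchange rate and product $j$ uses domestic and imported inputs in unobserved fixed amounts, its log cost is $\log(a_j+b_je^{W_j})$. The positive coefficients $(a_j,b_j)$ may depend on $(X,\delta)$ in any way.

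Propositions 1 and 2 do not subsume BCHL's pricing conditions, which allow unbounded $H$ and do not need full support. The next section shows that Assumption 2(i) cannot be dropped from Proposition 1.

## 3. When does completeness fail to imply faithfulness?

### 3.1. A simple case

Let $J=2$ and $P=\Gamma Z$, and let $H$ be the indicator that $P$ lies in the positive quadrant. For any $n\ge3$, cut the plane into $n$ equal sectors. Each sector is mapped onto the quadrant by some invertible matrix. If $\Gamma$ is uniform over these $n$ matrices, then $E[H\mid Z=z]=1/n$ for almost every $z$.

The same price event can thus have probability $1/3$ in one stratum of $X$ and $1/4$ in another, whatever the instrument does. Recentered instruments cannot distinguish this difference in exposure from a difference in demand. No reweighting of the shocks removes it.

This example uses exposures of both signs and says nothing about completeness. The general result produces the same phenomenon within any non-amenable class with uncertain scale, with smooth functions and with completeness.

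### 3.2. The converse

Write $\mathbb P(E)$ for the compact space of lines through the origin in a vector space $E$. The following is a standard consequence of Furstenberg's (1976) lemma; see also Moore (1979).

**Lemma 1.** *If a closed subgroup $L$ of $GL_J(\mathbb R)$ is not amenable, there is a proper $L$-invariant subspace $V$ such that $L$ preserves no probability measure on $\mathbb P(\mathbb R^J/V)$.*

Let $C_b^\infty$ denote the bounded smooth functions whose derivatives of every order are bounded. Let $\mathcal F_V$ be the set of $F\in C_b^\infty(\mathbb R^J)$ with $F(p+v)=F(p)$ for all $v\in V$.

**Proposition 3.** *Let $J\ge2$, and let $\mathcal G$ contain $\Gamma_0$ and $t\Gamma_0$ for some $t\in(0,1)$. Let $X$ be uniform on $[0,1]^J$ and $\delta\mid X\sim N(X,\varsigma^2I)$, with $\varsigma>0$. Let $W=Z$ have a Lebesgue density, with $0$ in its support. Suppose that either*

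*(A) $L(\mathcal G)$ is not amenable and $V$ is as in Lemma 1, or*

*(B) $Z$ is bounded and $V=\{0\}$.*

*Fix $\varepsilon\in(0,1)$ and $F_0\in\mathcal F_V$. Then there is a law of $(\omega,\Gamma)$ given $(\delta,X)$, with $\Gamma$ taking finitely many values in $\mathcal G$, such that the following hold when $Z$ is independent of $(X,\delta,\omega,\Gamma)$ and $P=\omega+\Gamma Z$:*

*(a) $\Pr(\omega=0,\ \Gamma=\Gamma_0\mid\delta,X)=1-\varepsilon$.*

*(b) The model is complete.*

*(c) There are a bounded smooth $H(d_2,p)$ and a smooth $k$ on $\mathbb R^J$ with $E[H(\delta_2,P)\mid X,Z]=k(X)$. Moreover, $H(d_2,\cdot)=F_0$ for all $d_2\le\bar d$, where $\Pr(\delta_2\le\bar d)\ge1-\varepsilon$.*

For nonconstant $F_0$, this is a failure of identification by recentered instruments. With $\mathbf e_1$ the first unit vector, define
$$h(s,p)=\sigma^{-1}(s,p)+H\big(\sigma_2^{-1}(s,p),p\big)\,\mathbf e_1 .$$
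This candidate satisfies (2). It is invertible in $s$, because it shifts the first coordinate of $\delta$ by a function of the second. In markets with $\delta_2\le\bar d$, it predicts
$$\sigma\big(\delta+\{F_0(P)-F_0(p')\}\mathbf e_1,\ p'\big)$$
instead of $\sigma(\delta,p')$. The error $F_0$ can be prescribed freely in $\mathcal F_V$.

The construction is compatible with firm optimization. Under constant-elasticity demand with own-price elasticities below $-1$, single-product Bertrand firms set log price equal to log cost plus a constant. Cobb–Douglas costs then give $P=\omega+\Gamma Z$ in logs.

Neither the proxy nor the instrument is to blame. The variance $\varsigma^2$ is arbitrary. In case (A), take $Z$ with positive density and $\varepsilon<1/2$. By (a), the operator $\phi\mapsto E[\phi(P)\mid\delta=d,X=x,\Gamma_0Z=\cdot\,]$ is $(1-\varepsilon)$ times the identity plus an operator of norm at most $\varepsilon$. It therefore has a bounded inverse on $L^\infty$.

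Restricting $k$ to be smooth does not help either. Proposition 7 of BCHL obtains faithfulness from completeness when $k$ lies in a Sobolev-type class and the proxy error has a polynomially decaying characteristic function. A footnote there suggests that the restrictions excluding normal errors may be inessential. Here $k$ agrees on the support of $X$ with a compactly supported smooth function, so that proposition's conclusion is false for normal errors.

Combining Propositions 1 and 3 gives the characterization.

**Proposition 4.** *Suppose $\mathcal G$ contains two distinct positive multiples of one matrix. Completeness implies bounded faithfulness in every model satisfying (1), Assumptions 1 and 2, and $\Gamma\in\mathcal G$ almost surely, if and only if $L(\mathcal G)$ is amenable.*

### 3.3. Which exposure patterns are amenable?

Call a matrix *triangular* if it becomes so after reordering its rows and its columns, possibly by different permutations.

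**Proposition 5.** *Let $\Gamma_0$ be invertible.*

*(a) $L(\mathcal G)$ is amenable for $\mathcal G=\{D\Gamma_0\}$ and for $\mathcal G=\{\Gamma_0D\}$, where $D$ ranges over invertible diagonal matrices.*

*(b) If $\Gamma_0$ is triangular and $\mathcal G$ consists of all invertible matrices that vanish wherever $\Gamma_0$ does, then $L(\mathcal G)$ is amenable.*

*(c) Suppose $\Gamma_0$ is not triangular and $\mathcal G$ contains $\Gamma_0$, $D\Gamma_0$, and $\Gamma_0D'$, where $D$ and $D'$ are each diagonal with distinct positive entries. Then $L(\mathcal G)$ is not amenable. If every column of $\Gamma_0$ has at least two nonzero entries, Lemma 1 holds with $V=\{0\}$.*

For a nontriangular $\Gamma_0$, the four matrices $\Gamma_0,t\Gamma_0,D\Gamma_0,\Gamma_0D'$ are therefore enough for Proposition 3(A). They can be arbitrarily close to one another, and they share a sign pattern. If $\Gamma_0$ is nonnegative, every price is nondecreasing in every instrument in every market.

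## 4. Practical Implications

A researcher who wants to derive faithfulness from completeness should describe what is unknown about exposure. Under Assumptions 1 and 2, three descriptions suffice:

- each product has its own shock;
- shocks spill over to other products in one direction only;
- exposure is known up to a scale for each product, or up to a scale for each shock.

In each case, the unknown part may be chosen strategically together with characteristics. Monotonicity, or an almost homogeneous first stage, is not a substitute for such a description.

The negative results have limits. They show that counterexamples exist, not that they are typical. The function $H$ in Proposition 3 may be large and rapidly oscillating in $d_2$ above $\bar d$, and a parametric demand model may exclude it. The results also concern condition (2), and do not show that every method fails. Higher moments of a candidate index carry further information. Moreover, $E[\delta\mid X,Z]=X$ in the counterexamples, so a researcher who knew this could identify demand as in Berry and Haile (2014).

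## 5. Conclusion

With affine costs, full-support shocks, and an uncertain scale of exposure, amenability is exactly the restriction on exposure under which completeness guarantees bounded faithfulness. It extends identification by recentered instruments to many models with unobserved and endogenous exposure. Without it, faithfulness is an additional restriction, even arbitrarily close to exogenous pricing. I have not determined the corresponding boundary when all implications of instrument independence are used.

## Appendix A. Detailed Statements and Proofs

### A.1. Preliminaries

All random elements take values in standard Borel spaces. I use two standard facts about second countable locally compact groups (Bekka, de la Harpe, and Valette, 2008, Appendix G).

**(F1)** Compact groups and solvable groups are amenable. Closed subgroups of amenable groups are amenable. A group is amenable if it has a closed normal amenable subgroup with amenable quotient, or a closed amenable subgroup of finite index.

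**(F2)** An amenable group has probability measures $\lambda_n$, absolutely continuous with respect to Haar measure, such that $\|a\lambda_n-\lambda_n\|_{TV}\to0$ for each group element $a$. Here $a\lambda_n$ is the left translate. This is Reiter's property.

### A.2. Faithfulness verification by averaging

**Lemma A.1.** *Let $C=c(W,U)$ with $c$ measurable, and let Assumptions 1 and 2 hold with $U$ in place of $(\omega,\Gamma)$. Suppose there are probability laws $\pi_n$ and $\nu_n$ on $\mathbb R^J$, with $\pi_n$ absolutely continuous, such that the image of $\pi_n$ under $c(\cdot,U)$ satisfies*
$$\|c(\cdot,U)_\#\pi_n-\nu_n\|_{TV}\to0\quad\text{almost surely.}$$
*Then bounded completeness implies bounded faithfulness.*

*Proof.* Let $H$ be bounded with $E[H(\delta,P)\mid X,Z]=k(X)$. Define
$$\bar H(d,c)=E\big[H(d,g(c,d,\tilde\omega))\big],\qquad \phi(x,w)=E\big[\bar H(\delta,c(w,U))\mid X=x\big].$$
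By Assumption 1, $E[H(\delta,P)\mid X,Z,W]=\phi(X,W)$. Hence $E[\phi(X,W)-k(X)\mid X,Z]=0$. By Assumption 2, for almost every $x$ we have $\phi(x,w)=k(x)$ for Lebesgue-almost every $w$. Integrating against $\pi_n$ gives
$$k(X)=E\Big[\int\bar H(\delta,c(w,U))\,\pi_n(\mathrm dw)\ \Big|\ X\Big].$$

Put $H_n(d)=\int\bar H(d,c)\,\nu_n(\mathrm dc)$. The inner integral above differs from $H_n(\delta)$ by a bounded quantity that tends to zero almost surely. Thus $E[H_n(\delta)\mid X]\to k(X)$ in $L^2$.

The $H_n$ are uniformly bounded, so a subsequence converges weakly in $L^2$ of the law of $\delta$ to a bounded $H_0$. Conditional expectation is weakly continuous. Therefore $k(X)=E[H_0(\delta)\mid X]$, which equals $E[H_0(\delta)\mid X,Z]$ by Assumption 1. Bounded completeness applied to $H-H_0$ finishes the proof. ∎

*Proof of Proposition 1.* By (F1), the group of affine maps $a(v)=b+Av$, with $b\in\mathbb R^J$ and $A\in L(\mathcal G)$, is amenable. Take $\lambda_n$ from (F2), and let $\nu_n$ be its image under $a\mapsto a(0)$. Haar measure on this group is equivalent to the product of Lebesgue measure and Haar measure on $L(\mathcal G)$, so $\nu_n$ is absolutely continuous. Also $\|a_\#\nu_n-\nu_n\|_{TV}\to0$ for each $a$.

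Fix $\Gamma_0\in\mathcal G$, and let $\pi_n$ be the image of $\nu_n$ under $\Gamma_0^{-1}$. The image of $\pi_n$ under $w\mapsto\omega+\Gamma w$ is $a_\#\nu_n$, where $a(v)=\omega+\Gamma\Gamma_0^{-1}v$ belongs to the group. Lemma A.1 applies, and identification follows as in Section 2.1. ∎

*Proof of Proposition 2.* Let $\pi_n=\nu_n$ be the law under which the $\log w_j$ are independent and uniform on $[n,2n]$. Fix $j$ and $U$, and let $\gamma$ be the limiting derivative of $c_j(\cdot,U)$. For large $s$, the function $\ell(s)=\log c_j(e^s,U)$ is defined, with $\ell(s)-s\to\log\gamma$ and $\ell'(s)\to1$.

Hence $\ell$ maps the uniform law on $[n,2n]$ to a law with density $(1+o(1))/n$, uniformly on an interval $[n+O(1),2n+O(1)]$. The total variation distance between these two laws tends to zero. The same then holds for the products over $j$, and Lemma A.1 applies. ∎

### A.3. Non-amenable exposure groups

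*Proof of Lemma 1.* Suppose that for every proper invariant subspace $V$, the group $L$ preserves a probability measure on $\mathbb P(\mathbb R^J/V)$. I show that $L$ is amenable.

Fix such a $V$ and an invariant measure $\mu$. Let $r$ be the least dimension of a subspace $E\subset\mathbb R^J/V$ with $\mu(\mathbb P(E))>0$. Distinct $r$-dimensional subspaces meet in $\mu$-null sets. The largest mass among them is therefore attained, by finitely many subspaces $E_1,\dots,E_q$. The group $L$ permutes these, so the subgroup $L'$ preserving each is closed and has finite index. The restriction $\mu_i$ of $\mu$ to $\mathbb P(E_i)$ is $L'$-invariant and gives no mass to proper subspaces of $E_i$.

Restrict the elements of $L'$ to $E_i$ and rescale them to have determinant $\pm1$. The resulting group is bounded. Otherwise it contains $A_n$ with $A_n/\|A_n\|\to A$, where $A$ is singular and nonzero. Then $A_n\ell\to A\ell$ for every line $\ell\not\subset\ker A$, and hence for $\mu_i$-almost every line. Invariance would force $\mu_i$ to be carried by the range of $A$, a contradiction.

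A bounded matrix group preserves an inner product. So $L'$ acts on $E_i$ by similarities, that is, by scalar multiples of orthogonal maps. It also acts by similarities on $(E_1+\dots+E_i)/(E_1+\dots+E_{i-1})$, which is a quotient of $E_i$.

The preimage of $E_1+\dots+E_q$ in $\mathbb R^J$ is $L$-invariant and strictly contains $V$. Start from $V=\{0\}$ and repeat until $\mathbb R^J$ is reached. This gives a closed finite-index subgroup of $L$ that, in some basis, is block triangular with similarities on the diagonal. In the group of all such matrices, those with positive scalar diagonal blocks form a closed solvable normal subgroup with compact quotient. By (F1), $L$ is amenable. ∎

*Proof of Proposition 5.* In (a), the group is abelian. In (b), it consists of triangular matrices once the products are reordered, so it is solvable.

For (c), note that reordering the shocks leaves $L(\mathcal G)$ unchanged and only permutes the entries of $D'$. Since $\det\Gamma_0\ne0$, we may assume that $\Gamma_0$ has a nonzero diagonal. Draw an arrow $j\to k$ when $j\ne k$ and $(\Gamma_0)_{jk}\ne0$. Since $\Gamma_0$ is not triangular, this graph has a directed cycle. Let $B$ be the set of vertices on, or reachable from, that cycle.

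No arrow leaves $B$. The subspace $\{c:c_B=0\}$ is therefore invariant under $\Gamma_0$, $D$, and $D'$. On the quotient $\mathbb R^B$, $\Gamma_0$ acts as its invertible submatrix $\Gamma_{BB}$. Every vertex of $B$ receives an arrow from $B$, so every column of $\Gamma_{BB}$ has at least two nonzero entries.

Under iteration of $D$, every line in $\mathbb R^B$ converges to a coordinate axis. A $D$-invariant probability on $\mathbb P(\mathbb R^B)$ is thus carried by the axes. Likewise, a probability invariant under $\Gamma_0D'\Gamma_0^{-1}$ is carried by the lines spanned by the columns of $\Gamma_{BB}$. These two sets are disjoint. The closed group generated by $D$ and $\Gamma_0D'\Gamma_0^{-1}$ is therefore not amenable, and it is contained in $L(\mathcal G)$.

If all columns of $\Gamma_0$ have at least two nonzero entries, the last paragraph applies with $B=\{1,\dots,J\}$. ∎

### A.4. A smooth paradoxical decomposition

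Maintain the hypotheses of Proposition 3. Replacing $Z$ by $\Gamma_0Z$ and $\mathcal G$ by $\mathcal G\Gamma_0^{-1}$, we may assume $\Gamma_0=I$. Then $tI\in\mathcal G$, and $\mathcal G$ generates a dense subgroup of $L(\mathcal G)$. In particular, each $\Gamma\in\mathcal G$ preserves $V$. Write $\mathcal Z$ for the support of $Z$.

**Lemma A.2.** *There are $\Gamma_1,\dots,\Gamma_N\in\mathcal G$ and continuous compactly supported functions $\rho_1,\dots,\rho_N$ on $\mathbb R^J$ with the following property. For every $F\in\mathcal F_V$ there are $G_1(F),\dots,G_N(F)\in\mathcal F_V$ such that, for all $z\in\mathcal Z$,*
$$F(z)-F(0)=\sum_{r=1}^N\int\big[G_r(F)(\omega+z)-G_r(F)(\omega+\Gamma_rz)\big]\rho_r(\omega)\,\mathrm d\omega. \tag{3}$$

*Proof.* Subtracting a constant, assume $F(0)=0$. Give $E=\mathbb R^J/V$ a Euclidean norm and identify $\mathcal F_V$ with $C_b^\infty(E)$. Steps 1–3 express $F$ on $\mathcal Z$ as a sum of terms $G-G\circ\Gamma$, where $G\in C_b^\infty(E)$ and $\Gamma$ ranges over a finite subset of $\mathcal G$ that does not depend on $F$.

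**Step 1: compactly supported functions.** Let $R\in C_c^\infty(E)$ with $R(0)=0$, and put
$$G(c)=\sum_{i\ge0}R(t^ic).$$
For some $\kappa$ and $r_0$, we have $|R(c)|\le\kappa|c|\mathbf 1\{|c|\le r_0\}$. Hence the series converges locally uniformly and $|G|\le\kappa r_0/(1-t)$. For $j\ge1$, the series of $j$th derivatives converges uniformly, since its terms are $O(t^{ij})$. Thus $G\in C_b^\infty(E)$ and $R=G-G\circ(tI)$.

In case (B), apply this to $F$ times a smooth cutoff equal to one on $\mathcal Z$, and go to Step 4. Steps 2 and 3 treat case (A).

**Step 2: a strict inequality on lines.** Consider the linear span of the functions $u-u\circ\Gamma$, for $u\in C(\mathbb P(E))$ and $\Gamma\in\mathcal G$. It contains a strictly positive function. Otherwise the Hahn–Banach theorem gives a nonzero positive functional vanishing on the span. After normalization, this is a probability measure invariant under $\mathcal G$, and hence under $L(\mathcal G)$, contrary to the choice of $V$.

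So $\sum_{r=1}^q(u_r-u_r\circ\Gamma_r)>0$ for some $u_r$ and $\Gamma_r\in\mathcal G$. By uniform approximation and adding constants, take the $u_r$ smooth and strictly positive. Put $v=\sum_ru_r$. By compactness, there is $\alpha<1$ with
$$\sum_r u_r\circ\Gamma_r\le\alpha v\quad\text{on }\mathbb P(E). \tag{4}$$

**Step 3: a Neumann series.** Choose an integer $n\ge1$ such that every $T_r=t^n\Gamma_r$ has norm at most one on $E$. The maps $T_r$ and $\Gamma_r$ act identically on lines. Regard $u_r$ as a function on $E\setminus\{0\}$ that is homogeneous of degree zero, and modify it inside the unit ball to be smooth and strictly positive on $E$. Again put $v=\sum_ru_r$. Then $u_r$ and $1/v$ lie in $C_b^\infty(E)$. By (4), $\sum_ru_r\circ T_r\le\alpha v$ outside some ball.

Let $\chi:E\to[0,1]$ be smooth, zero on that ball, and one outside a larger ball. Define
$$\mathcal AY=\sum_rw_r\cdot(Y\circ T_r),\qquad w_r=\chi\,\frac{u_r\circ T_r}{v}.$$
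The $w_r$ are nonnegative, belong to $C_b^\infty(E)$, and sum to at most $\alpha$. Let $|Y|_j$ be the supremum of the operator norm of the $j$th derivative of $Y$. Since $\|T_r\|\le1$, the Leibniz rule gives constants $\kappa_j$ with
$$|\mathcal AY|_j\le\alpha|Y|_j+\kappa_j\sum_{i<j}|Y|_i .$$
Fix $l$ and give $C_b^l(E)$ the norm $\sum_{j\le l}\lambda^j|Y|_j$, with $0<\lambda\le1$. In this norm $\|\mathcal A\|\le\alpha+\lambda\sum_{j\le l}\kappa_j$, which is less than one for small $\lambda$.

Therefore $Y=\sum_{i\ge0}\mathcal A^i(F/v)$ converges in every $C_b^l(E)$ and satisfies $vY-v\mathcal AY=F$. Equivalently,
$$F=\sum_r\big[u_rY-(u_rY)\circ T_r\big]+R,\qquad R=(1-\chi)\sum_r(u_rY)\circ T_r .$$
The remainder $R$ is smooth and compactly supported. Evaluating at zero gives $R(0)=F(0)=0$, so Step 1 applies to $R$. Each bracketed term also has the required form. Indeed, writing $G^{(i)}(c)=G(t^ic)$,
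$$G-G\circ T_r=\sum_{i=0}^{n-1}\big[G^{(i)}-G^{(i)}\circ(tI)\big]+\big[G^{(n)}-G^{(n)}\circ\Gamma_r\big].$$
Collect the terms that have the same matrix.

**Step 4: smoothing.** Let $\Delta$ be the Laplacian on $\mathbb R^J$. Its power $\Delta^J$ has a continuous radial fundamental solution that is smooth away from zero. It is a multiple of $|\omega|^J$ for odd $J$, and of $|\omega|^J\log|\omega|$ for even $J$. Let $\rho'$ be its product with a smooth radial cutoff equal to one near zero. Then $\Delta^J\rho'$ is the Dirac mass at zero minus a radial function $\rho\in C_c^\infty$. Hence every $G\in\mathcal F_V$ satisfies
$$G(z)=\int G(\omega+z)\rho(\omega)\,\mathrm d\omega+\int(\Delta^JG)(\omega+z)\rho'(\omega)\,\mathrm d\omega,$$
and $\Delta^JG\in\mathcal F_V$. Substituting this into each term $G(z)-G(\Gamma z)$ gives (3). ∎

### A.5. Proof of Proposition 3

The construction places different functions of price in different ranges of $\delta_2$. By (3), the effect of $Z$ on any one of them can be cancelled by changing exposures in suitable ranges. Such changes have no effect on prices at $z=0$, and this will give completeness.

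**Step 1: notation.** Let $\mathcal G_0=\{I,\Gamma_1,\dots,\Gamma_N\}$, and let $m(\omega)$ be $\varepsilon/|\mathcal G_0|$ times the standard normal density on $\mathbb R^J$. Let $M$ be the law on $\mathbb R^J\times\mathcal G_0$ with mass $1-\varepsilon$ at $(0,I)$ and density $m(\omega)$ on each copy of $\mathbb R^J$. Let $f(d\mid x)$ be the $N(x,\varsigma^2I)$ density.

Call $\eta(d,\omega,\Gamma)$ a *perturbation* if it is continuous, has compact support, and satisfies $\sum_{\Gamma\in\mathcal G_0}\int\eta(d,\omega,\Gamma)\,\mathrm d\omega=0$ for every $d$. Its size
$$\|\eta\|=\sup_{x\in[0,1]^J,\ d,\ \omega,\ \Gamma}\frac{|\eta(d,\omega,\Gamma)|}{f(d\mid x)\,m(\omega)}$$
is finite. For locally integrable $K(d,p)$, define
$$\langle\eta,K\rangle(z)=\sum_{\Gamma\in\mathcal G_0}\iint K(d,\omega+\Gamma z)\,\eta(d,\omega,\Gamma)\,\mathrm d\omega\,\mathrm dd .$$
The substitution $p=\omega+\Gamma z$ shows that this is continuous in $z$.

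Fix a countable $\mathcal B\subset C_c(\mathbb R^J)$ such that each function in $C_c(\mathbb R^J)$ is a uniform limit of members of $\mathcal B$ with supports in a common compact set. Fix $\psi_*\in C_c(\mathbb R^J)$ with integral one, and let $\Psi=\{\beta-\psi_*\int\beta:\beta\in\mathcal B\}$. For $F\in\mathcal F_V$ and $\psi\in\Psi$, the functions
$$F^M(z)=\int F(\omega+\Gamma z)\,\mathrm dM,\qquad F^\psi(z)=\int F(\omega+z)\psi(\omega)\,\mathrm d\omega$$
belong to $\mathcal F_V$.

Fix one choice of the $G_r(F)$ for every $F$. Let $\mathcal C$ be the smallest set that contains $F_0$ and is closed under $F\mapsto F^M$, $F\mapsto F^\psi$ for $\psi\in\Psi$, and $F\mapsto G_r(F)$ for $r\le N$. It is countable. List all its members as $F_1,F_2,\dots$, allowing repetitions. For $F\in\mathcal C$, fix indices $i(F,r)\ge1$ with $F_{i(F,r)}=G_r(F)$.

**Step 2: the function.** Choose $\bar d$ with $\Pr(\delta_2\le\bar d)\ge1-\varepsilon$. Take smooth functions $\chi_i:\mathbb R\to[0,1]$ as follows. The function $\chi_0$ is one on $(-\infty,\bar d]$ and zero on $[\bar d+1,\infty)$. For $i\ge1$, $\chi_i$ is not identically zero and has support in $(\bar d+i,\bar d+i+1)$.

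For $i\ge1$, put $a_i=1/(1+\|F_i\|_\infty)$. For a number $a_0>0$ and positive integers $n_i$, all to be chosen in Step 3, define
$$b_0=a_0\chi_0,\qquad b_i(d_2)=a_i\chi_i(d_2)\cos(n_id_2),\qquad \tilde H(d_2,p)=\sum_{i\ge0}b_i(d_2)F_i(p).$$
The sum is locally finite, with at most one nonzero term at each point. So $\tilde H$ is smooth and bounded.

Fix $\zeta\in C_c(\mathbb R^{J-1})$ with integral one. For $i\ge1$, put $b_i^*(d)=b_i(d_2)\zeta(d_{-2})/\int b_i^2$. Then
$$\int b_i^*(d)\,\tilde H(d_2,p)\,\mathrm dd=F_i(p).$$
The integral $\int b_i^2$ is positive for every $n_i$ and has a positive limit as $n_i\to\infty$. Hence $b_i^*$ is bounded, and supported in a fixed compact set, uniformly in $n_i$.

For $F\in\mathcal C$, define the perturbation
$$\eta[F](d,\omega,\Gamma)=\sum_{r=1}^Nb^*_{i(F,r)}(d)\,\rho_r(\omega)\big(\mathbf 1\{\Gamma=\Gamma_r\}-\mathbf 1\{\Gamma=I\}\big).$$
Its size is at most a finite constant $B(F)$ that depends on neither $a_0$ nor the $n_i$. By (3),
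$$\langle\eta[F],\tilde H\rangle(z)=F(0)-F(z)\quad\text{for }z\in\mathcal Z. \tag{5}$$
At $z=0$ the two indicators cancel, so
$$\langle\eta[F],K\rangle(0)=0\quad\text{for every locally integrable }K. \tag{6}$$

**Step 3: the frequencies.** Let $\mu_i(x_2)=E[b_i(\delta_2)\mid X_2=x_2]$. For $i\ge1$, integration by parts gives $\sup_{x_2\in[0,1]}|\mu_i(x_2)|=O(1/n_i)$. Also $|\mu_0|\le a_0$. Since $B(F_i^M)$ does not depend on these parameters, we can fix $a_0$ small and each $n_i$ large enough that
$$\sup_{x_2\in[0,1]}|\mu_i(x_2)|\;B(F_i^M)\le2^{-i-3}\quad\text{for all }i\ge0. \tag{7}$$

**Step 4: the distribution.** List $\mathcal B\times\Psi$ as $(\beta_l,\psi_l)$, $l\ge1$, and put $\gamma_{li}=\int\beta_l(d)b_i(d_2)\,\mathrm dd$. For each $l$, only finitely many $\gamma_{li}$ are nonzero. Hence
$$\tau_l=\beta_l(d)\psi_l(\omega)\mathbf 1\{\Gamma=I\}+\sum_{i\ge0}\gamma_{li}\,\eta\big[F_i^{\psi_l}\big]$$
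is a perturbation. By (5), $\langle\tau_l,\tilde H\rangle$ equals the constant $c_l=\sum_i\gamma_{li}F_i^{\psi_l}(0)$ on $\mathcal Z$. By (6),
$$\langle\tau_l,K\rangle(0)=\iint K(d,p)\beta_l(d)\psi_l(p)\,\mathrm dp\,\mathrm dd. \tag{8}$$

Choose nonzero functions $\theta_l\in C_c^\infty((1/2,1))$ with disjoint supports, so small that
$$\|\theta_l\|_{C^l}\big(\|\tau_l\|+|c_l|\big)\le2^{-l-2}. \tag{9}$$
Define the law of $(\delta,\omega,\Gamma)$ given $X=x$ by
$$Q_x=f(\cdot\mid x)\otimes M+\sum_{i\ge0}\mu_i(x_2)\,\eta\big[F_i^M\big]+\sum_{l\ge1}\theta_l(x_1)\,\tau_l ,$$
reading the perturbations as signed densities.

By (7) and (9), the absolute values of all the added terms sum to at most $\tfrac12f(d\mid x)m(\omega)$. Each added term integrates to zero for every $d$. So $Q_x$ is a probability law with $\delta$-marginal $f(\cdot\mid x)$, and
$$Q_x\ge\tfrac12\,f(\cdot\mid x)\otimes M. \tag{10}$$
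The atom at $(\omega,\Gamma)=(0,I)$ is unchanged, which proves (a).

**Step 5: proof of (c).** The $b_i$ are nonzero on disjoint sets, so $\sum_i|\mu_i(x_2)|\,\|F_i\|_\infty<\infty$. For $z\in\mathcal Z$, (5) gives
$$\begin{aligned}E[\tilde H\mid X=x,Z=z]&=\sum_i\mu_i(x_2)F_i^M(z)+\sum_i\mu_i(x_2)\big[F_i^M(0)-F_i^M(z)\big]+\sum_lc_l\theta_l(x_1)\\&=\sum_i\mu_i(x_2)F_i^M(0)+\sum_lc_l\theta_l(x_1).\end{aligned}$$
This does not depend on $z$. The first sum is a Gaussian convolution of the bounded function $\sum_iF_i^M(0)b_i$, so it is smooth. The second is smooth by (9). The function $H=\tilde H/a_0$ therefore satisfies (c).

**Step 6: proof of (b).** Let $K(\delta,P)$ be integrable with $E[K\mid X,Z]=0$. Since $Z$ has a density, the law of $(\delta,P)$ is absolutely continuous. By (10), its density is at least $\tfrac12E[f(d\mid X)]\,E[m(p-Z)]$, which is positive and continuous. Hence $K$ is locally integrable.

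By Fubini's theorem, almost every $(x_{-1},z)$ has the following property: for almost every $x_1\in(0,1)$, the function $K(d,\omega+\Gamma z)$ is $Q_x$-integrable with integral zero. Fix such an $(x_{-1},z)$. For almost every $x_1$,
$$0=A(x_1)+\sum_i\mu_i(x_2)\big\langle\eta[F_i^M],K\big\rangle(z)+\sum_l\theta_l(x_1)\langle\tau_l,K\rangle(z), \tag{11}$$
where
$$A(x_1)=\int f(d\mid x)\int K(d,\omega+\Gamma z)\,\mathrm dM\,\mathrm dd .$$
All terms converge absolutely, by (7), (9), and (10).

The function $A$ is $e^{-x_1^2/(2\varsigma^2)}$ times a two-sided Laplace transform. That transform converges absolutely for almost every $x_1\in(0,1)$, and hence for every such $x_1$. So $A$ is real analytic on $(0,1)$.

The middle term of (11) does not depend on $x_1$, and the last term vanishes for $x_1<1/2$. The first two terms therefore sum to zero on $(0,1/2)$, and by analyticity on $(0,1)$. Since the $\theta_l$ are nonzero with disjoint supports, $\langle\tau_l,K\rangle(z)=0$ for every $l$.

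This holds for almost every $z$ under the law of $Z$. By continuity it holds on $\mathcal Z$, and in particular at $z=0$. Put $K_0(d)=\int K(d,p)\psi_*(p)\,\mathrm dp$. Then (8) and the definition of $\Psi$ give
$$\iint\big[K(d,p)-K_0(d)\big]\beta(d)\beta'(p)\,\mathrm dp\,\mathrm dd=0\quad\text{for all }\beta,\beta'\in\mathcal B .$$
Hence $K(d,p)=K_0(d)$ almost everywhere, and $K(\delta,P)=K_0(\delta)$ almost surely. Finally $E[K_0(\delta)\mid X]=0$, so $K_0=0$ by completeness of the normal location family on an open set of means. ∎

### A.6. Proof of Proposition 4

If $L(\mathcal G)$ is amenable, apply Proposition 1; completeness implies bounded completeness.

If it is not amenable, then $J\ge2$, since $GL_1(\mathbb R)$ is abelian. Apply Proposition 3(A) with $W=Z$ standard normal and a nonconstant $F_0\in\mathcal F_V$, which exists because $V$ is proper. Assumptions 1 and 2 hold, and the model is complete. The pair $(\delta,P)$ has a positive density, and $H(d_2,p)=F_0(p)$ for $d_2\le\bar d$. So $H(\delta_2,P)$ is not almost surely a function of $\delta$, and bounded faithfulness fails. ∎
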